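\documentclass{amsart}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\td}{\operatorname{trdeg}}
\newcommand{\spn}{\operatorname{span}}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\title[Algebraic phase boundaries]{Algebraic and transcendental phase boundaries for sums of exponentials and quartic polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask when the loads at which an exponential-quartic energy has two minimizers can be described by a polynomial equation. Such a phase boundary is shown to be algebraic exactly when the nonconstant exponentials of the two phases cancel term by term. For energies without quartic terms, all algebraic boundaries are classified. If the canonical dual variable jumps across one, it lies in a mirror hyperplane or in a quadric cone of signature $(2,2)$, $(4,4)$ or $(8,8)$. All three cones occur, the last two without any linear symmetry exchanging the phases. The method also answers a question of Morales-Silva and Gao on uniqueness, negatively for every generic nonconvex energy of this kind with at least two exponentials.
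\end{abstract}

\maketitle

\section{Introduction and Motivation}

We study the dependence on the load $f\in\R^n$, $n\ge2$, of the problem
\[
(\mathcal P):\quad \operatorname{ext}\Big\{\Pi(x)=W(x)+\tfrac12x^tAx-f^tx \;\Big|\; x\in\R^n\Big\},
\]
where ext stands for the search for extrema, $A$ is symmetric, and
\[
W(x)=\sum_{i=1}^m\exp\big(\tfrac12x^tB_ix-\alpha_i\big)+\sum_{j=1}^p\frac{b_j}{2}\big(\tfrac12x^tC_jx-\theta_j\big)^2 .
\]
Here $b_j>0$, and the $B_i$ and $C_j$ are positive semidefinite with positive definite sum.

Morales-Silva and Gao \cite{MG} proposed $(\mathcal P)$ as a model for discretized large deformations and phase transitions, after earlier work on quadratic-exponential energies \cite{GR}. Their canonical dual method is designed for a unique minimizer. When there are several they perturb the data, and they ask whether uniqueness is enough for the method to succeed.

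It therefore matters where uniqueness is lost. The loads with two global minimizers form the \emph{phase boundary}, or Maxwell set. For $m=0$ it is semialgebraic. For $m>0$ the equilibrium equations are transcendental, and yet the boundary can still be algebraic. In all the examples of \cite{MG} it lies in the coordinate axes, and for strictly convex functions of a Cauchy--Green tensor it lies in the hypersurface $\det f=0$. Our question is:
\begin{center}
\emph{When does a phase boundary of $(\mathcal P)$ satisfy a polynomial equation?}
\end{center}

We know of no earlier treatment of this question. The closest work concerns statistical models. Maximum likelihood estimates for Gaussian mixtures are transcendental \cite{ADS}, and Alexandr \cite{Al} showed that boundaries of logarithmic Voronoi cells can be transcendental. The idea of applying Ax's theorem \cite{Ax} to critical points of sums of exponentials is due to Wang (see the accounts in \cite{AR,Ok}). Am\'endola and Rodriguez \cite{AR} and Okuno \cite{Ok} extended it to show that every Gaussian mixture has finitely many critical points. Those arguments treat one fixed function, whose critical points depend on the exponentials through a positive definite linear system. Here the load varies, two branches are compared, and the linear system may be indefinite or singular. Moreover, exceptional cases exist, and the main task is to find all of them.

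Section 2 gives a necessary and sufficient condition for all $m$ and $p$, with no genericity or nondegeneracy hypothesis. Section 3 turns it, for $p=0$, into a list of three geometric types, one of which comes from the Clifford systems of isoparametric geometry \cite{FKM}. It then takes up the question of \cite{MG}. Section 4 shows that each type occurs between global minimizers.

\section{Canonical Dual Variables and Algebraic Walls}

Put $Q_i(x)=\frac12x^tB_ix$. The canonical dual variable of \cite{MG} is $\varsigma=(\tau,\sigma)$, where
\[
\tau_i(x)=e^{Q_i(x)-\alpha_i},\qquad \sigma_j(x)=b_j\big(\tfrac12x^tC_jx-\theta_j\big).
\]
With $G(\varsigma)=A+\sum\tau_iB_i+\sum\sigma_jC_j$ we have $\nabla\Pi(x)=G(\varsigma(x))x-f$. The canonical dual function is
\[
\Pi^d(\varsigma)=-\tfrac12f^tG(\varsigma)^{-1}f-\sum_i(\tau_i\ln\tau_i-\tau_i+\alpha_i\tau_i)-\sum_j\Big(\frac{\sigma_j^2}{2b_j}+\theta_j\sigma_j\Big).
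\]
Its stationary points are the vectors $\varsigma(x)$ with $\nabla\Pi(x)=0$; where $G$ is singular we take this as the definition. The part of its domain on which $G\succeq0$ is denoted by $\mathcal S_a^+$.

Throughout, a \emph{hypersurface} is a connected real analytic submanifold of $\R^n$ of dimension $n-1$. It is \emph{algebraic} if a nonzero polynomial vanishes on it, and \emph{transcendental} otherwise. A \emph{wall} is a hypersurface $H$ of loads with two analytic maps $x,x':H\to\R^n$, the \emph{phases}, such that $x(f)$ and $x'(f)$ are distinct critical points of $\Pi$ with the same value. By definable choice and analytic cell decomposition in the real exponential field \cite{DM}, the phase boundary is a finite union of walls and a set of dimension at most $n-2$.

Write $\Pi=\sum\tau_i+\psi-f^tx$, where $\psi$ is a polynomial. On a wall, put $\tau=\tau(x)$, $\tau'=\tau(x')$ and $v=x-x'$. Then
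\begin{gather}
\nabla\psi(x)+\sum\tau_iB_ix=f=\nabla\psi(x')+\sum\tau_i'B_ix',\label{eq}\\
\sum\tau_i+\psi(x)-f^tx=\sum\tau_i'+\psi(x')-f^tx'.\label{en}
\end{gather}
By \eqref{eq}, $x(H)$ and $x'(H)$ are hypersurfaces. Differentiating \eqref{en} shows that $v$ is normal to $H$.

Modulo constants, the $2m$ functions $Q_i(x),Q_i(x')$ on $H$ generate a free abelian group. Choose integer combinations $y_1,\dots,y_r$ of them that form a basis, and put $z_j=e^{y_j}$. There are $a_i,a_i'\in\mathbb Z^r$ and constants $\gamma_i,\gamma_i'$ with
\begin{equation}\label{mon}
\begin{aligned}
Q_i(x)&=a_i\cdot y+\gamma_i, &\qquad \tau_i&=e^{\gamma_i-\alpha_i}z^{a_i},\\
Q_i(x')&=a_i'\cdot y+\gamma_i', & \tau_i'&=e^{\gamma_i'-\alpha_i}z^{a_i'}.
\end{aligned}
\end{equation}
Polynomials in $z$ are allowed to contain negative powers. We write $\td(\cdot)$ for the transcendence degree over $\R$ of the field generated by a list of analytic functions. Ax's theorem (Lemma \ref{ax} in the Appendix) gives
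\begin{equation}\label{tdall}
\td(x,x',z)\ge r+n-1 .
\end{equation}

We say that \emph{the exponentials cancel} on $H$ if, for every nonconstant function $\varphi$ on $H$, the $\tau_i$ that are constant multiples of $\varphi$ have the same sum as the $\tau_i'$ that are constant multiples of $\varphi$. Equivalently,
\[
g(z)=\sum_i\tau_i(z)\,a_i-\sum_i\tau_i'(z)\,a_i'
\]
is the zero polynomial.

\begin{thm}[Cancellation Criterion]\label{crit}
A wall is algebraic if and only if the exponentials cancel on it.
\end{thm}

\noindent\textbf{Proof:}
Let $\Gamma$ be the image of $H$ under $(x,x',z)$, and let $Z$ be its Zariski closure (Lemma \ref{zar}). Both $f$ and $y$ are polynomials in $(x,x',z)$, so \eqref{eq}--\eqref{mon} hold on $Z\cap\{z>0\}$. The relation $z=e^y$ need not hold there. At a nonsingular point, differentiate \eqref{en} and use
\[
(\nabla\psi(x)-f)^tdx=-\sum\tau_i\,dQ_i(x)=-\sum\tau_i\,a_i\cdot dy,
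\]
together with its analogue for $x'$. This gives, on the tangent space of $Z$,
\begin{equation}\label{form}
v^tdf=g(z)\cdot d(\ln z-y).
\end{equation}

Suppose that the exponentials cancel. Near a point of $\Gamma$ that is nonsingular on $Z$, we have $v\ne0$ and $v^tdf=0$. By Sard's theorem, $f$ maps a semialgebraic neighborhood of this point in $Z$ onto a semialgebraic set of measure zero. That set contains an open piece of $H$, so $H$ is algebraic.

Conversely, let $h\neq0$ be a polynomial of least degree vanishing on $H$, and put $\nu=\nabla h(f)$. On a dense open subset of $H$ we have $\nu\ne0$ and $v=\lambda\nu$. If $\tau\equiv\tau'$ there is nothing to prove, so assume $\tau\not\equiv\tau'$.

\emph{Step 1: $g(z)$ vanishes on $H$.}
The differential of $\ln z-y$ has rational coefficients. It therefore has its maximal rank $\rho$ on a Zariski open set of nonsingular points of $Z$. Take a point of $\Gamma$ in this set at which $\nu\neq0$. Near it, the equation $\ln z=y$ defines a connected analytic submanifold of $Z$ of dimension $\dim Z-\rho$. This submanifold contains an open piece of $\Gamma$, so on it the $y_j$ are $\Q$-linearly independent modulo constants. Lemma \ref{ax} yields
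\[
\dim Z\ge r+(\dim Z-\rho).
\]
Hence $\rho=r$. Since $h(f)=0$ on $Z\cap\{z>0\}$, the left side of \eqref{form} vanishes at our point, and so $g(z)=0$ there. Such points are dense in $\Gamma$.

\emph{Step 2: $x'$ is algebraic over $\R(x,z)$.}
Substitute $x'=x-\lambda\nu$ in \eqref{en} and in the second equation of \eqref{eq}. If $\lambda$ were transcendental over $\R(x,z)$, both equations would remain true with $x'$ replaced by any point $\xi$ of the line $x+\R\nu$, with $\tau'$ kept fixed. Then $\psi(\xi)-f^t\xi$ is constant on the line, and so $\sum\tau_i'\nu^tB_i\xi=0$ on it. This forces $B_i\nu=0$ for all $i$, hence $\tau\equiv\tau'$, a contradiction. By \eqref{tdall} and symmetry,
\begin{equation}\label{tdone}
\td(x,z)\ge r+n-1,\qquad \td(x',z)\ge r+n-1 .
\end{equation}

\emph{Step 3: the $z_j$ are algebraically independent.}
If they are not, \eqref{tdone} shows that the coordinates of $x$ are algebraically independent over $\R(z)$. Fix a point of $H$ with $\nu\ne0$, and put $\phi(\xi)=\nabla\psi(\xi)+\sum\tau_iB_i\xi$. Then $h(\phi(\xi))=0$ for every $\xi\in\R^n$.

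We now use the classical argument of Gordan and Noether \cite{GN}. Since $D\phi$ is symmetric, $D\phi(\xi)\nabla h(\phi(\xi))=0$. Thus $\phi$ is constant along the integral curves of $\nabla h\circ\phi$, and these curves are straight lines. The line through $x$ contains $x'$, so $\phi(x')=f$. This says that $\sum(\tau_i-\tau_i')B_ix'=0$. By symmetry the same holds with $x$ in place of $x'$. Therefore
\[
\sum(\tau_i-\tau_i')\big(Q_i(x)-Q_i(x')\big)=0 .
\]
As the exponential is strictly increasing, $\tau=\tau'$ on a dense subset of $H$, a contradiction.

By Steps 1 and 3, $g$ is the zero polynomial. \hfill$\blacksquare$

\begin{remark}\label{one}
For $m=1$, as in the examples of \cite{MG}, a wall is algebraic exactly when $\tau\equiv\tau'$ or both $\tau$ and $\tau'$ are constant.
\end{remark}

\section{Classification of Algebraic Walls}

In this section $p=0$. After merging terms, dropping constants and changing variables linearly, we may assume that
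\[
B_1,\dots,B_m\ \text{are distinct and nonzero},\qquad \sum_iB_i=I .
\]
On a wall, write $G=G(\tau)$ and $G'=G(\tau')$, so that $Gx=G'x'=f$. Through \eqref{mon} these matrices are polynomials $G(z)$ and $G'(z)$. For $u\in\R^r$, let $\partial_u$ be the derivative with respect to $\ln z$ in the direction $u$. Thus
\[
\partial_uG=\sum\tau_i\,(a_i\cdot u)B_i .
\]
A hypersurface $X$ is \emph{conical} if $\xi\in T_\xi X$ for all $\xi\in X$.

With $\delta_i=Q_i(x)-Q_i(x')$, expansion gives
\begin{equation}\label{pol}
v^tB_ix=\delta_i+Q_i(v),\qquad v^tB_ix'=\delta_i-Q_i(v).
\end{equation}

\begin{lemma}\label{sign}
The following hold on every wall.
\begin{enumerate}
\item[(a)] At a point where $\tau\ne\tau'$, we have $v^t(G+G')v<0$.
\item[(b)] If $B_iv\equiv0$ for every $i$ with $a_i\ne0$, then $\tau\equiv\tau'$. The same is true with $a_i'$ in place of $a_i$.
\end{enumerate}
\end{lemma}

\noindent\textbf{Proof:}
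(a) We have $Gv=(G'-G)x'$ and $G'v=(G'-G)x$. By \eqref{pol},
\[
v^t(G+G')v=-2\sum(\tau_i-\tau_i')\delta_i<0 .
\]

(b) The difference between the values of $\frac12\xi^tA\xi-f^t\xi$ at $x$ and $x'$ is $\frac12v^t(Ax+Ax'-2f)$. Using \eqref{eq}, \eqref{pol} and $\tau_i-\tau_i'=(\tau_i+\tau_i')\tanh(\delta_i/2)$, we can rewrite \eqref{en} as
\[
\sum_i(\tau_i+\tau_i')\Big[\frac{\delta_i}2-\tanh\frac{\delta_i}2+\frac12Q_i(v)\tanh\frac{\delta_i}2\Big]=0 .
\]
The $i$th term has the sign of $\delta_i$. If $a_i\ne0$, then $\delta_i=0$ by hypothesis. The forms $Q_i$ with $a_i=0$ are constant on $x(H)$, so they are positive multiples of one another by Lemma \ref{quad}. Their $\delta_i$ have a common sign, and must therefore vanish too. \hfill$\blacksquare$

\medskip
For any hypersurface $X$ with position vector $x$, we can introduce $y,z,a_i$ as in \eqref{mon}, using the functions $Q_i(x)$ alone. In that setting, and also for $X=x(H)$ with the $z$ of a wall,
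\begin{equation}\label{star}
X\ \text{transcendental}\ \Longrightarrow\ \det G(z)\ \text{is not the zero polynomial}.
\end{equation}
Indeed, the vector $(Q_i(\xi))_i$ lies in the affine space $\{(a_i\cdot u+\gamma_i)_i:u\in\R^r\}$ for all $\xi\in X$, hence for all $\xi\in\R^n$. So every $G(\tau(\xi))$ is a value of $G(z)$, and it is positive definite when all $Q_i(\xi)$ are large.

\begin{lemma}\label{sing}
Let $X$ be a nonconical hypersurface on which $G=G(\tau(x))$ is singular.
\begin{enumerate}
\item[(a)] If $\dim\ker G\ge2$ throughout $X$, then the polynomial $\det G(\tau)$ has a repeated factor.
\item[(b)] Suppose that on a dense open subset of $X$ we have $\ker G=\R\nu$ and
\begin{equation}\label{rel}
(\nu^t\nu)\,x^tB_i\nu=(x^t\nu)\,\nu^tB_i\nu\qquad(i=1,\dots,m).
\end{equation}
Then, on a nonempty open subset, $\ker G$ is spanned by a fixed common eigenvector of $A,B_1,\dots,B_m$.
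\end{enumerate}
\end{lemma}

\noindent\textbf{Proof:}
Lemma \ref{ax} gives $\td(x,z)\ge r+n-1$. There are two cases.
\begin{itemize}
\item If $X$ is algebraic, the $z_j$ are algebraically independent over $\R(x)$.
\item If $X$ is transcendental, \eqref{star} gives $\td(z)\le r-1$. Hence $\td(z)=r-1$, and the coordinates of $x$ are algebraically independent over $\R(z)$.
\end{itemize}

(a) Let $\mathcal L=\spn\{B_i\}$, and suppose that $\det G(\tau)$ has no repeated factor. The determinant and its differential vanish on the set $\mathcal D$ of matrices of corank at least two in $A+\mathcal L$. So $\mathcal D$ has codimension at least two in $A+\mathcal L$.

Let $\mathcal Y$ be the span of the matrices $\xi\xi^t-\eta\eta^t$ with $\xi,\eta\in X$. Its orthogonal complement among symmetric matrices consists of the forms that are constant on $X$. By Lemma \ref{quad}, this complement has dimension at most one, and it is zero if $X$ is transcendental. For $Y\in\mathcal Y$, \eqref{mon} provides $u$ with $a_i\cdot u=\langle B_i,Y\rangle$ for all $i$. Then $\partial_uG=\sum\tau_i\langle B_i,Y\rangle B_i$. As $Y$ ranges over all symmetric matrices, this expression ranges over $\mathcal L$.

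If $X$ is algebraic, the map $z\mapsto G(z)$ thus has rank at least $\dim\mathcal L-1$. But it takes values in $\mathcal D$, by the independence of the $z_j$, which is impossible. If $X$ is transcendental, the map is a submersion on $\{z>0\}$. Then $z(X)$ lies in a semialgebraic set of dimension at most $r-2$, contrary to $\td(z)=r-1$.

(b) Take for $\nu$ a column of the adjugate of $G(z)$ that does not vanish identically on $X$. Then \eqref{rel} reads $w_i(z)^tx=0$, where
\[
w_i=(\nu^t\nu)B_i\nu-(\nu^tB_i\nu)\nu .
\]
If $X$ is transcendental, it follows that $w_i=0$ on $X$. If $X$ is algebraic, each coefficient of the polynomial $w_i(z)$ is orthogonal to $X$. A nonconical hypersurface spans $\R^n$, so again $w_i=0$.

Thus $\nu$ is an eigenvector of every $B_i$, and also of $A$ because $G\nu=0$. Its joint eigenspace lies in $\ker G$, so it is the line $\R\nu$. There are finitely many joint eigenspaces, so this line is locally constant. \hfill$\blacksquare$

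\medskip
If $\tau=\tau'$, then $Gv=0$, and \eqref{pol} gives $v^tB_ix=\frac12v^tB_iv$. Summing over $i$ gives $v^tx=\frac12v^tv$. Hence
\begin{equation}\label{eqrel}
\tau=\tau'\ \Longrightarrow\ \eqref{rel}\ \text{holds with }\nu=v .
\end{equation}

We need two kinds of symmetry. A \emph{mirror} is a reflection $R=I-2\nu\nu^t$, $|\nu|=1$, such that $RAR=A$ and the map $B\mapsto RBR$ permutes the pairs $(B_i,\alpha_i)$.

A \emph{Clifford symmetry} consists of a subspace $U$ of dimension at least three, invariant under $A$ and all $B_i$, and of symmetric operators $P_0,\dots,P_d$ on $U$ ($d\ge0$), such that:
\begin{itemize}
\item $P_aP_b+P_bP_a=0$ for $a\ne b$, $P_a^2=I$, and $P_0$ is indefinite;
\item $A|_U\in\spn\{I,P_1,\dots,P_d\}$ and $B_i|_U\in\spn\{I,P_0,\dots,P_d\}$;
\item changing the sign of the coefficient of $P_0$, while keeping the block on $U^\perp$, sends $(B_i,\alpha_i)$ to $(B_{\pi(i)},\alpha_{\pi(i)})$ for a permutation $\pi$.
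\end{itemize}
We extend the $P_a$ by zero on $U^\perp$.

\begin{thm}[Classification]\label{class}
Let $p=0$. A wall $H$ is algebraic if and only if one of the following holds.
\begin{enumerate}
\item[(i)] There is a mirror $R=I-2\nu\nu^t$ with $H\subset\nu^\perp$ and $x'=Rx$.
\item[(ii)] There is a Clifford symmetry with $H\subset\{f^tP_0f=0\}$. Moreover $\tau\not\equiv\tau'$, $\tau'_{\pi(i)}=\tau_i$, and $x'$ is the reflection of $x$ in the hyperplane $T_fH$.
\item[(iii)] We have $\tau\equiv\tau'$ and $\dim\ker G\ge2$ on $H$, and $\det G(\tau)$ has a repeated factor.
\end{enumerate}
If both phases in {\rm(ii)} are local minimizers, then $P_0$ has signature $(2,2)$, $(4,4)$ or $(8,8)$ on $U$.
\end{thm}

\noindent\textbf{Proof:}
Walls of types (i) and (ii) are plainly algebraic, and those of type (iii) are algebraic by Theorem \ref{crit}. Conversely, let $H$ be algebraic.

Suppose first that $\tau\equiv\tau'$. Differentiating $Gv=0$ gives $v^t(dG)v=0$ along $x(H)$. If $x(H)$ were conical, the radial direction would give $\sum\tau_iQ_i(x)Q_i(v)=0$. This is impossible, since $Q_i(v)\le2Q_i(x)+2Q_i(x')=4Q_i(x)$ and $v\neq0$. So Lemma \ref{sing} applies to $x(H)$. If the corank is at least two everywhere, we obtain (iii). Otherwise, by \eqref{eqrel} and analyticity, $v$ is parallel to a fixed common unit eigenvector $\nu$. Then $\nu^tf=\nu^tGx=0$ and $|x|=|x'|$, which gives (i).

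From now on $\tau\not\equiv\tau'$. By Theorem \ref{crit} and its proof, the exponentials cancel, \eqref{tdone} holds, and the $z_j$ are algebraically independent. Cancellation implies that the nonzero $a_i$ and the nonzero $a_i'$ form the same set. Let $h$ be as in that proof.

\emph{Step 1: $G$ and $G'$ are invertible on a dense open subset of $H$.}
By Lemma \ref{sign}(a), we may exchange the phases so that $Gv\not\equiv0$. Suppose that $\det G\equiv0$ on $H$. Then $\det G(z)$ is the zero polynomial, so $X=x(H)$ is algebraic by \eqref{star}. By \eqref{tdone}, the $z_j$ are independent over $\R(x)$. Hence $h(G(z)\xi)=0$ for all $\xi\in X$ and all $z>0$.

Fix a point of $H$ at which $\nabla h\ne0$, $Gv\ne0$, and $G(z)$ has the largest rank it takes on $\{z>0\}$. For this fixed $G$, the function $\xi\mapsto h(G\xi)$ has the nonzero gradient $G\nabla h$ at $x$. Its zero set therefore coincides with $X$ near $x$. So for $w\in\ker G$ we have $x+tw\in X$ for small $t$. Comparing coefficients of $t^2$ in \eqref{mon} gives $u$ with $Q_i(w)=a_i\cdot u$ for all $i$. The rank of $G(z)$ is locally constant, so
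\[
0=w^t(\partial_uG)w=2\sum\tau_iQ_i(w)^2 .
\]
Thus $w=0$, a contradiction.

It follows that $x=G(z)^{-1}f$. Since $\td(f)=n-1$, \eqref{tdone} shows that the $z_j$ are algebraically independent over $\R(f)$.

Now suppose that $\det G'\equiv0$. Choose a nonzero polynomial vector $w(z)$ with $G'(z)w(z)=0$. Then $w(z)^tf=0$ on $H$, so every coefficient of $w$ is orthogonal to $H$. Hence $H$ lies in a hyperplane $\nu^\perp$, and $G'(z)\nu=0$ for all $z$. Comparing coefficients and using $B_i\succeq0$, we get $B_i\nu=0$ whenever $a_i'\neq0$. This contradicts Lemma \ref{sign}(b), and Step 1 is proved.

The independence of $z$ over $\R(f)$ gives the following \emph{transfer rule}. A polynomial identity among $f,x,x',z$ that holds on the wall also holds for
\[
x(f,z)=G(z)^{-1}f,\qquad x'(f,z)=G'(z)^{-1}f,
\]
for every $f\in H$ and every $z>0$ at which the inverses exist. To see this, clear denominators and compare coefficients in $z$.

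\emph{Step 2: $H$ is conical.}
At a critical point, $\Pi(x)=\sum\tau_i(1-Q_i(x))-\frac12f^tx$. Combining \eqref{en}, \eqref{mon}, $g=0$ and the transfer rule, we get
\begin{equation}\label{kappa}
\tfrac12f^t\big(G(z)^{-1}-G'(z)^{-1}\big)f=\kappa(z):=\sum\tau_i(z)(1-\gamma_i)-\sum\tau_i'(z)(1-\gamma_i').
\end{equation}
The matrix on the left is not identically zero, since $x\ne x'$.

Suppose that $H$ is not conical. We claim that there is no relation $\sum n_ia_i=0$ with $n_i\ge0$ not all zero. Given one, put $S=\sum n_iB_i\neq0$. By the transfer rule, $x(f,z)^tS\,x(f,z)$ is constant in $(f,z)$. By Lemma \ref{quad}, the positive semidefinite matrix $T=G(z)^{-1}SG(z)^{-1}$ does not depend on $z$, and $Tf$ is a nonzero normal to $H$. Since $G(z)TG(z)=S$, the polynomial $T^{1/2}G(z)$ is bounded on $\{z>0\}$, and hence constant. Therefore $B_iT=0$ whenever $a_i\ne0$. This contradicts Lemma \ref{sign}(b) and proves the claim. The claim holds for the $a_i'$ as well.

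In particular no $a_i$ or $a_i'$ is zero, and $0$ is outside the convex hull of their common set. So there is an open set of $u$ with $a_i\cdot u>0$ and $a_i'\cdot u>0$ for all $i$. Along $z=e^{tu}$, as $t\to\infty$, both inverses in \eqref{kappa} tend to zero, while every monomial in $\kappa$ grows. For generic $u$ the growth rates of distinct monomials differ, so $\kappa=0$. Then a nonzero quadratic form vanishes on $H$, contrary to Lemma \ref{quad}.

Thus $H$ is conical. By Lemma \ref{quad} and \eqref{kappa},
\begin{equation}\label{cone}
f^t\big(G(z)^{-1}-G'(z)^{-1}\big)f=0\qquad(f\in H).
\end{equation}

\emph{Step 3: the terms are permuted.}
Fix a point of the wall at which $G$ and $G'$ are invertible. We have $tf\in H$ for $t$ near $1$. Apply the transfer rule to \eqref{mon} at $(tf,z)$ and differentiate in $t$. This gives $u$ with
\begin{equation}\label{rad}
Q_i(x)=a_i\cdot u,\qquad Q_i(x')=a_i'\cdot u\qquad(i=1,\dots,m).
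\end{equation}

The rules $B_i\mapsto a_i$ and $B_i\mapsto a_i'$ define $\Q$-linear maps $L$ and $L'$ on $\spn_\Q\{B_i\}$. They have the same image, so both are injective or neither is.

Suppose that neither is. A nonzero form in $\ker L$ is constant on all $x(f,z)$, so the map $(f,z)\mapsto x(f,z)$ has rank at most $n-1$. Its derivatives in $f$ already span $G^{-1}T_fH$. Hence $\partial_ux=-G^{-1}(\partial_uG)x$ lies in that space, which means that $v^t(\partial_uG)x=0$. Likewise $v^t(\partial_uG')x'=0$. Subtract these equations and use \eqref{pol} and \eqref{rad}:
\[
\sum_i\big(\tau_iQ_i(x)-\tau_i'Q_i(x')\big)\delta_i+\sum_i\big(\tau_iQ_i(x)+\tau_i'Q_i(x')\big)Q_i(v)=0 .
\]
Since $te^t$ is strictly increasing for $t\ge0$, all terms are nonnegative and all $\delta_i$ vanish. This holds on a dense subset of $H$, contrary to $\tau\not\equiv\tau'$.

So $L$ and $L'$ are injective. The $a_i$ are then distinct and nonzero, and so are the $a_i'$. Cancellation and \eqref{rad} give a permutation $\pi\ne\mathrm{id}$ with
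\begin{equation}\label{perm}
a'_{\pi(i)}=a_i,\qquad \tau'_{\pi(i)}=\tau_i,\qquad Q_{\pi(i)}(x')=Q_i(x),\qquad \alpha_{\pi(i)}=\alpha_i .
\end{equation}
Summing the third identity gives $|x|=|x'|$. As $v$ is normal to $H$, the point $x'$ is the reflection of $x$ in $T_fH$. Also $x^tAx=f^tx-2\sum\tau_iQ_i(x)=x'^tAx'$, by \eqref{cone}.

\emph{Step 4: the case $H\subset\nu^\perp$, $|\nu|=1$.}
Here $x'=Rx$ with $R=I-2\nu\nu^t$. By the transfer rule, the forms with matrices $RB_{\pi(i)}R-B_i$ and $RAR-A$ vanish on $G(z)^{-1}H$. They therefore vanish on the hyperplane $(G(z)\nu)^\perp$.

If the direction of $G(z)\nu$ were locally constant, comparison of coefficients would put $A\nu$ and all $B_i\nu$ on one line. That line contains $\sum B_i\nu=\nu$. We would then have $\nu^tx=0$ and $x'=x$, which is excluded. So the forms vanish on infinitely many hyperplanes, and they are zero. This is (i).

\emph{Step 5: the case where $H$ lies in no linear hyperplane.}
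By \eqref{cone}, a nonzero form $f^tMf$ vanishes on $H$. It must be indefinite and of rank at least three. It is thus irreducible, and every quadratic form vanishing on $H$ is a multiple of it.

For arbitrary $\tau\in\R^m$, consider the pair
\[
G=A+\sum\tau_iB_i,\qquad G'=A+\sum\tau_iB_{\pi(i)} .
\]
Let $Y,Y'$ be symmetric matrices. Since $L$ and $L'$ are injective, there is $u\in\R^r$ with $a_i\cdot u=\langle B_i,Y\rangle+\langle B_{\pi(i)},Y'\rangle$ for all $i$. The corresponding derivatives
\[
\partial_u(G,G')=\sum\tau_i\,(a_i\cdot u)\,(B_i,B_{\pi(i)})
\]
fill the span of the pairs $(B_i,B_{\pi(i)})$. Hence the pairs $(G(z),G'(z))$ fill an open subset of the affine space of all pairs $(G,G')$. The rational identity \eqref{cone} therefore holds for every $\tau$ at which it is defined. Adding $s$ to every $\tau_i$ adds $sI$ to both matrices. Expanding at $s=\infty$, we obtain
\begin{equation}\label{pow}
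G^j-G'^j\in\R M\qquad(j\ge1,\ \tau\in\R^m).
\end{equation}

For $j=1$ this gives $G-G'=2\beta(\tau)M$, where $\beta$ is a linear form, nonzero because $\pi\neq\mathrm{id}$. Put $\bar G=\frac12(G+G')$. For $j=2$ we get $\bar GM+M\bar G=2c(\tau)M$, first where $\beta\ne0$ and then everywhere by continuity. Thus
\begin{equation}\label{dec}
G=cI+N+\beta M,\qquad G'=cI+N-\beta M,\qquad NM=-MN,
\end{equation}
with $c$ and $N$ affine in $\tau$. In particular the range $U$ of $M$ is invariant under $A$ and all $B_i$. The decomposition of $G$ in \eqref{dec} is unique: if $cI+N+\beta M=0$, then $cM+\beta M^2=0$, and $c=\beta=0$ because $M$ is indefinite.

Apply \eqref{pow} with $j=3$, after subtracting $c$ from every $\tau_i$:
\[
(N+\beta M)^3-(N-\beta M)^3=2\beta\,(N^2+\beta^2M^2)M\in\R M .
\]
So $N^2+\beta^2M^2$ is a scalar on $U$, for all $\tau$ by continuity. Now $M$ is a multiple of some $B_i-B_{\pi(i)}$. We can therefore move $\tau$ so as to add any multiple of $M$ to $G$, which changes $\beta$ and leaves $N$ fixed. It follows that $M^2$ and $N^2$ are separately scalars on $U$.

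Rescale $M$ so that $P_0=M|_U$ satisfies $P_0^2=I$. By homogeneity and continuity, every element in the linear span of the affine family $N(\tau)|_U$ has a scalar square. This scalar is a positive definite quadratic form on the span. An orthonormal basis $P_1,\dots,P_d$ consists of anticommuting involutions, and they anticommute with $P_0$. Reading \eqref{dec} coefficient by coefficient in $\tau$, and using \eqref{perm}, we obtain (ii).

\emph{Step 6: local minimizers.}
Let $H$ be of type (ii), with both phases local minimizers, and fix a point where $\tau\ne\tau'$. There $G\ne G'$, by Lemma \ref{sign}(a). So on $U$,
\[
G=cI+\rho\tilde P_0,\qquad G'=cI+\rho\tilde P_0',\qquad\rho>0,
\]
where $\tilde P_0$ and $\tilde P_0'$ are unit elements of $\spn\{P_0,\dots,P_d\}$. The normal $v$ lies in $U$, so Lemma \ref{sign}(a) gives $c-\rho<0$.

Complete $\tilde P_0$ to an orthonormal basis $\tilde P_0,\dots,\tilde P_d$, and let $E\subset U$ be its eigenspace for $-1$. If $\dim E>d+1$, some nonzero $w\in E$ is orthogonal to $x,\tilde P_1x,\dots,\tilde P_dx$. It is then orthogonal to $\tilde P_0x$, and so to every $B_ix$. Since
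\begin{equation}\label{hess}
\nabla^2\Pi(x)=G+\sum\tau_i\,B_ixx^tB_i ,
\end{equation}
we get $w^t\nabla^2\Pi(x)w=(c-\rho)|w|^2<0$, which is impossible. Hence $\dim E\le d+1$, and the same holds for $\tilde P_0'$.

If $d=0$, then $\tilde P_0'=-\tilde P_0$ and $\dim U\le2$, a contradiction. So $d\ge1$. By Lemma \ref{hr}, $P_0$ has signature $(k,k)$ with $k=\dim E\in\{1,2,4,8\}$. The value $k=1$ is excluded by $\dim U\ge3$. \hfill$\blacksquare$

\begin{remark}\label{gen}
The polynomial $\det G(\tau)$ has degree $n$, and a common eigenvector of $A$ and the $B_i$ gives it a linear factor. Hence, if $\det G(\tau)$ is irreducible and the $\alpha_i$ are distinct, every wall is transcendental. For $m\ge2$ these conditions are generic, since a general net of symmetric matrices has a smooth determinantal curve.
\end{remark}

Morales-Silva and Gao \cite[Section 5]{MG} ask whether uniqueness of the solution implies that $\Pi^d$ has a stationary point in $\mathcal S_a^+$. Some counterexamples are to be expected, because maximizing $\Pi^d$ over $\mathcal S_a^+$ is a semidefinite relaxation. Lemma \ref{sing} shows that, for generic matrices, only convex energies escape them.

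\begin{thm}[Uniqueness Is Not Sufficient]\label{uniq}
Let $p=0$. Suppose that $\det G(\tau)$ has no repeated factor and that $A,B_1,\dots,B_m$ have no common eigenvector. If $\Pi$ is not convex, then there is a nonempty open set of loads for which $\Pi$ has exactly one global minimizer, while $\Pi^d$ has no stationary point in $\mathcal S_a^+$.
\end{thm}

\noindent\textbf{Proof:}
Put $F(x)=G(\tau(x))x$ and $\Omega=\{x:G(\tau(x))\succeq0\}$. A stationary point in $\mathcal S_a^+$ exists exactly for $f\in F(\Omega)$. Since $x^tF(x)/|x|^2\to\infty$ as $|x|\to\infty$, the map $F$ is proper and $F(\Omega)$ is closed.

The regular values of $F$ are open and dense. Near each of them the critical points form finitely many analytic branches, whose energies have the distinct gradients $-x(f)$. So the minimizer is unique on an open dense set of loads. It remains to show that $F(\Omega)\ne\R^n$. Suppose the contrary.

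If $x\in\Omega$ and $f=F(x)$, then for every $\xi$,
\begin{equation}\label{gap}
\Pi(\xi)-\Pi(x)=\tfrac12(\xi-x)^tG(\xi-x)+\sum\tau_i(e^{t_i}-1-t_i),\qquad t_i=Q_i(\xi)-Q_i(x).
\end{equation}
Thus $x$ is a global minimizer, and every other one has the same $\tau$.

By \eqref{hess}, $\nabla^2\Pi(x)\succeq G(\tau(0))$, so $G(\tau(0))$ has a negative eigenvalue. On each ray where all $Q_i$ are positive, the least eigenvalue of $G(\tau(x))$ increases strictly to $+\infty$, and so it has exactly one zero. Among all these zeros choose one where $k=\dim\ker G$ is least. Near it, the sum of the $k$ lowest eigenvalues is analytic, has positive radial derivative, and vanishes at the zero on every nearby ray. These zeros therefore form a nonconical hypersurface $X\subset\Omega$ of constant corank $k$. By Lemma \ref{sing}(a), $k=1$.

Let $x\in X$ and $\ker G=\R\nu$. If $\nabla^2\Pi(x)$ is singular, \eqref{hess} gives $x^tB_i\nu=0$ for all $i$. Then also $x^t\nu=0$, and \eqref{rel} holds.

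Otherwise $F$ is injective near $x$. For $t<1$ close to $1$ we have $tx\notin\Omega$, and we can choose $\xi_t\in\Omega$ with $F(\xi_t)=F(tx)$. The points $\xi_t$ are bounded and stay away from $x$. A limit point as $t\to1$ is some $x'\in\Omega$ with $x'\ne x$ and $F(x')=F(x)$. By \eqref{gap}, $\tau=\tau'$. So $v$ spans $\ker G$, and \eqref{rel} holds by \eqref{eqrel}.

Lemma \ref{sing}(b) now produces a common eigenvector, a contradiction. \hfill$\blacksquare$

\begin{remark}
Diagonal data, as in the examples of \cite{MG}, behave in the opposite way. If no coordinate of $f$ vanishes, a global minimizer has $f_jx_j>0$ for all $j$. Then $G_{jj}=f_j/x_j>0$, so its dual variable lies in $\mathcal S_a^+$.
\end{remark}

\section{Examples}

In each example both phases are global minimizers.

\subsection{A transcendental wall with $m=p=1$}
Let
\[
\Pi(x)=\exp\big(\tfrac12(x_1^2+x_2^2-1)\big)+\tfrac18\big((x_1+x_2)^2-1\big)^2-\tfrac12x_1^2-f^tx .
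\]
For $f=0$, the inequality $e^t\ge1+t$ shows that the global minimizers are $\pm(1,0)$. Both have Hessian $\left[\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right]$. Near the origin the phase boundary is therefore a wall, tangent to the $f_2$-axis. Differentiating along it with respect to $f_2$ at $f=0$ gives $\dot x=\dot x'=\frac13(-1,2)$. Hence $\dot\tau=-\frac13$ and $\dot\tau'=\frac13$. By Remark \ref{one}, no arc of this curve is algebraic.

\subsection{A mirror and its loss}
Let
\[
\Pi(x)=\exp\big(\tfrac14(x_1+x_2)^2-\alpha_1\big)+\exp\big(\tfrac14(x_1-x_2)^2-\alpha_2\big)-\tfrac12x_1^2-f^tx .
\]
For $\alpha_1=\alpha_2=\frac14$ and $f=0$, the global minimizers are again $\pm(1,0)$, with Hessian $\operatorname{diag}(\frac12,\frac32)$. The wall through the origin lies in $f_1=0$ and has type (i), with a mirror that exchanges the two terms. The determinant $\det G=\tau_1\tau_2-\frac12(\tau_1+\tau_2)$ is irreducible. So by Remark \ref{gen}, every small change that makes $\alpha_1\ne\alpha_2$ bends this wall into a transcendental curve.

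\subsection{The three quadric cones}
Let $k\in\{2,4,8\}$. Identify $\R^{2k}$ with the pairs $x=(\xi,\eta)$ of complex numbers, quaternions or octonions. The components of the Hopf map $\mu(x)=(|\xi|^2-|\eta|^2,\,2\xi\bar\eta)$ are $\mu_a(x)=x^tP_ax$, where $P_0,\dots,P_k$ are anticommuting symmetric involutions. Moreover $|\mu(x)|=|x|^2$. For small $\varepsilon>0$ put
\[
\Pi(x)=e^{|x|^2}\Big(\varepsilon\cosh\mu_0(x)+\sum_{a=1}^k\cosh\mu_a(x)\Big)-2k|x|^2-f^tx .
\]
This is a problem $(\mathcal P)$ with the $2k+2$ matrices $2(I\pm P_a)$, whose sum is a multiple of $I$.

Let $\omega$ be a unit vector and $P_\omega=\sum\omega_aP_a$. The fibre $\mu(x)=s\omega$ is the sphere of radius $\sqrt s$ in $\ker(P_\omega-I)$. The minimum of $\Pi$ on it is
\[
e^s\Big(\varepsilon\cosh(s\omega_0)+\sum_{a=1}^k\cosh(s\omega_a)\Big)-2ks-\sqrt{\tfrac s2\big(|f|^2+\omega\cdot\mu(f)\big)} .
\]
When $(I+P_\omega)f\neq0$, it is attained only at a positive multiple of that vector.

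For $\varepsilon=0$ and $f=0$, this function has exactly two global minimizers, $s=\ln2$ and $\omega=(\pm1,0,\dots,0)$, and both are nondegenerate. If $f\ne0$ and $\mu_0(f)=0$, the function is even in $\omega_0$. Near the two minimizers its last term is analytic and of size $O(|f|)$ in $C^2$. Hence, for small $\varepsilon$ and small $f\ne0$ on the cone $f^tP_0f=0$, there are exactly two global minimizers. They depend analytically on $f$, and $\mu_0(x)=-\mu_0(x')\neq0$. This is a wall of type (ii) and signature $(k,k)$.

For $k=4,8$ and generic $f$ on the wall, no linear map preserves $\Pi$ and sends $x$ to $x'$. Such a map would permute the exponents $x^t(I\pm P_a)x$, so it would be orthogonal and would act on the $P_a$ by a signed permutation. It would also fix $f$. If $|\mu_1(f)|,\dots,|\mu_k(f)|$ are distinct and nonzero, it must fix $P_1,\dots,P_k$ and reverse $P_0$. This is impossible, because $P_0P_1\cdots P_k=\pm I$ for $k=4,8$ \cite{FKM}. That Clifford systems can imitate symmetry without a group action is familiar from the foliations of \cite{FKM,Ra}.

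\subsection{Walls of arbitrary degree}
Let $x$ and $f$ be $k\times k$ matrices, $k\ge2$. Choose positive semidefinite matrices $E_i$ that span the symmetric matrices, and put
\[
\Pi(x)=\sum_i\big(\exp\langle E_i,x^tx-I\rangle-\langle E_i,x^tx\rangle\big)-\langle f,x\rangle .
\]
Write $x=OC^{1/2}$ with $O$ orthogonal. The sum is strictly convex in $C$, with its minimum at $C=I$. The maximum of $\langle f,x\rangle$ over $O$ is the concave function $\operatorname{tr}\big((fCf^t)^{1/2}\big)$. So the optimal $C$ is unique, and it is positive definite for small $f$. If $f$ has rank $k-1$, there are exactly two optimal factors $O$, and locally they and $C$ are analytic in $f$. We obtain walls of type (iii) in the irreducible hypersurface $\det f=0$ of degree $k$.

\section{Future Research}

Two questions are not settled here.
\begin{itemize}
\item Theorem \ref{crit} allows quartic terms, but Theorem \ref{class} does not. If $p>0$ and $\sum B_i\succ0$, must an algebraic wall with $\tau\not\equiv\tau'$ still lie in a hyperplane or a quadric cone?
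\item A transcendental wall may contain algebraic sets of lower dimension. Which lines can it contain? These are the directions in which a linear perturbation of the load, as used in \cite{MG}, fails to restore uniqueness.
\end{itemize}

\section{Appendix: Some Lemmas in Algebra and Geometry}

\begin{lemma}[Ax \cite{Ax}]\label{ax}
Let $y_1,\dots,y_r,w_1,\dots,w_N$ be analytic functions on a connected real analytic manifold, with the $y_j$ linearly independent over $\Q$ modulo constants. Then
\[
\td(w,y,e^y)\ge r+\operatorname{rank}d(w,y),
\]
where the rank is the generic one.
\end{lemma}

For $N=0$ this is Theorem 3 of \cite{Ax}, applied in a coordinate chart. The general case follows because a function that raises the rank is transcendental over the preceding ones.

\begin{lemma}[see \cite{BCR}, Sections 2.8 and 3.3]\label{zar}
If $w$ is an analytic map from a connected manifold to $\R^N$, the Zariski closure of its image is irreducible of dimension $\td(w)$. Its nonsingular points form a nonempty Zariski open subset, which is an analytic manifold of that dimension. A semialgebraic set has the same dimension as its Zariski closure.
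\end{lemma}

\begin{lemma}\label{quad}
Consider the quadratic forms that are constant on a hypersurface $X$. If $X$ is conical, they all vanish on $X$. If $X$ is not conical, each is determined by its value on $X$. In both cases, the nonzero positive semidefinite ones are proportional.
\end{lemma}

\noindent\textbf{Proof:}
In the conical case, differentiate in the radial direction. A nonzero semidefinite form vanishing on $X$ then has the hyperplane spanned by $X$ as its kernel, which determines it up to a factor. In the nonconical case, the rays through $X$ cover an open set, so a form vanishing on $X$ is zero. \hfill$\blacksquare$

\begin{lemma}[Hurwitz--Radon; see \cite{FKM}]\label{hr}
Let $P_0,\dots,P_d$, $d\ge1$, be anticommuting symmetric involutions of a Euclidean space. The space has even dimension $2k$, and every unit combination of the $P_a$ has signature $(k,k)$. If $k=2^{4a+b}\cdot(\text{odd})$ with $0\le b\le3$, then $d\le8a+2^b$. In particular, $k\le d+1$ implies $k\in\{1,2,4,8\}$.
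\end{lemma}

\end{document}
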